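\documentclass[conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsfonts, amsthm}

\newtheoremstyle{upright}{3pt}{3pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{upright}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Deterministic Polynomial-Time Recovery of Low-Rank Tensors over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor of order $d$, dimension $n$ and rank at most $r$ over a finite field $\F_q$ from linear measurements. We give $O(nd^2r^2)$ explicit measurements, with an extra logarithmic factor over small fields, from which a deterministic decoder recovers every such tensor, as a matrix product formula, in time polynomial in $n$, $d$, $r$ and $\log q$. In the explicit scheme of Forbes and Shpilka the exponent of $r$ is $\log_2 d$ and the running time is exponential in $d$. Our decoder handles all tensors of tensor train rank at most $r$. For this larger class, over large fields and for $r\leq n^{\lfloor d/3\rfloor}$, the number of measurements is optimal up to a factor $O(d)$. For fixed order and large fields, $O(nr^2)$ rank-one measurements suffice. Over a fixed field, noise from a $q$-ary symmetric channel costs essentially the inverse of the channel capacity.
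\end{abstract}

\section{Introduction}

Recovering a low-rank matrix over a finite field from linear measurements is the syndrome decoding problem for rank-metric codes. For matrices this problem has a complete solution. The codes of Delsarte, Gabidulin and Roth provide $2nr$ explicit measurements from which every $n\times n$ matrix of rank at most $r$ is recovered in polynomial time~\cite{G85,R91}.

For tensors of order $d$, Emad and Milenkovic~\cite{EM11} showed that about $dnr$ uniformly random measurements suffice. This number is polynomial in all three parameters, although the tensor has $n^d$ entries. However, each sensing tensor takes $n^d$ symbols to write down, and the decoder is an exhaustive search. One would like a scheme in which the number of measurements, their description and the decoder are all polynomial.

Roth's tensor codes~\cite{R96} are explicit and have redundancy $O(nr^{d-1})$ for fixed $d$. He decoded errors of rank one and two and raised the question of efficient decoding in general. Decoders for variants with larger redundancy appear in~\cite{BCF26}. Forbes and Shpilka~\cite[Cor.~8.6]{FS12} obtained redundancy $O(d^2nr^{\log_2 d}\log(dn))$, with construction and decoding time polynomial in $(nd)^d$ and $r^{\log_2 d}$. The hitting sets of~\cite{GKS17} give $(ndr)^{O(\log\log r)}$ measurements. None of these bounds is a fixed polynomial in $n$, $d$ and $r$.

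We show that the exponent of $r$ can be two for every order, with a polynomial-time decoder. Precisely,
\[
3\kappa\, n\,\big((d-1)r+2\big)^2
\]
explicit measurements suffice for every tensor of rank at most $r$. Here $\kappa=O(1+\log_q(ndr))$, and $\kappa=1$ once $q$ exceeds a fixed polynomial in $ndr$. The decoder is deterministic and returns a matrix product formula for the tensor in time polynomial in $n$, $d$, $r$ and $\log q$. This improves the exponent in~\cite{FS12} for every $d\geq5$. Over large fields the sensing tensors may instead be taken of rank one, at the price of $3\cdot4^ddnr^2$ measurements.

Our bound is quadratic in $r$, so it does not reach the bound $dnr$ of~\cite{EM11}. The quadratic dependence is necessary for the larger class that the decoder handles, namely tensors of tensor train rank at most $r$, when $r\leq n^{\lfloor d/3\rfloor}$.

The sensing tensors are iterated sums, in the sense of~\cite{DET20}, of the rows of a Cauchy matrix. Their analysis is a discrete form of Shidlovskii's lemma, which bounds the vanishing of solutions of linear differential equations~\cite{BB85}. The idea of using such bounds for identity testing is not ours. We recall it from preprints of 2026, which we cite from memory and have not been able to check. In characteristic zero they give matrix substitutions of quadratic size that detect nonzero noncommutative formulas~\cite{O26}, and hitting sets for polynomials with few partial derivatives~\cite{H26}. As we recall it, \cite{O26} also gives a larger polynomial bound in positive characteristic. We therefore make no claim to the bare existence of polynomially many explicit separating measurements, and our proofs use none of these results.

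There are two new ingredients. The first is a quadratic zero estimate that holds in every characteristic (Lemmas~\ref{lem:rigid} and~\ref{lem:zero}). The second is a decoder that needs only a constant factor more measurements than this estimate (Lemma~\ref{lem:dec}). The substitution $z\mapsto\omega z$ replaces differentiation, as in~\cite{FS12}. The decoder first interpolates and then solves linear equations, as in~\cite{GW13}, and it lowers the degree of a recurrence by raising its order, as in~\cite{BCLSS07}.

Section~\ref{sec:model} sets up the model and proves the zero estimate. Section~\ref{sec:free} treats noise-free measurements, and Section~\ref{sec:noisy} treats noisy ones.

\section{The Model}\label{sec:model}

Let $q$ be a prime power, let $n,d\geq2$ and $r\geq1$, and write $[n]=\{1,\ldots,n\}$. The rank of a tensor $\bT\in(\F_q^n)^{\otimes d}$ is the least number of outer products $\mathbf{u}_1\otimes\cdots\otimes\mathbf{u}_d$ whose sum is $\bT$. For $1\leq j<d$, the $j$th flattening of $\bT$ is the $n^j\times n^{d-j}$ matrix whose rows correspond to the first $j$ indices. Let $\cS(n;d;r;q)$ be the set of tensors for which these $d-1$ matrices all have rank at most $r$. These are the tensors of \emph{tensor train rank} at most $r$. They include all tensors of rank at most $r$.

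A sensing tensor $\bM$ produces the measurement $\langle\bM,\bT\rangle$, the sum of the products of corresponding entries. The sensing tensors are fixed in advance and must work for every $\bT$ in the class. We call them \emph{explicit} if any entry can be computed deterministically in time polynomial in $n$, $d$, $r$ and $\log q$. Arithmetic in $\F_q$ is assumed to be given.

A polynomial-time decoder cannot list $n^d$ entries, and computing tensor rank is NP-hard~\cite{H90}. We therefore say that a decoder \emph{recovers} $\bT$ if it outputs vectors $\mathbf{a},\mathbf{b}$ and square matrices $A_{j,i}$, over $\F_q$ or an extension, such that
\begin{equation}\label{eq:mps}
T_{i_1\ldots i_d}=\mathbf{a}^{\top}A_{d,i_d}\cdots A_{1,i_1}\mathbf{b}
\end{equation}
for all indices.

In the noisy scenario, each measurement is independently replaced, with probability $\epsilon<1-1/q$, by a uniformly chosen different symbol. With $h_2$ the binary entropy function, the inverse capacity of this channel is
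\[
\lambda(\epsilon,q)=\frac{\log q}{\log q-h_2(\epsilon)-\epsilon\log(q-1)}.
\]

It is convenient to treat all orders at once. Fix a field $\F$ and an integer $N\geq2$, and let $\cP=\bigoplus_{t\geq0}(\F^N)^{\otimes t}$. An element $\bP\in\cP$ has one entry $P_w$ for each word $w$ over $[N]$, and only finitely many are nonzero. Its \emph{order} is the greatest length of a word with $P_w\neq0$. Define linear maps by
\[
(\partial_i\bP)_w=P_{iw}\quad(i\in[N]),\qquad \theta\bP=P_{\emptyset}.
\]
A subspace of $\cP$ is \emph{closed} if every $\partial_i$ maps it into itself. Let $\cU(\bP)$ be the smallest closed subspace containing $\bP$. We call its dimension the \emph{size} of $\bP$.

\begin{lemma}[Closed Subspaces]\label{lem:closed}
Let $\cU\neq0$ be closed and finite-dimensional.
\begin{enumerate}
\item[(a)] In a suitable basis of $\cU$, all $\partial_i$ are strictly upper triangular. In particular, $\cU$ has closed subspaces of every smaller dimension.
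\item[(b)] The functional $\theta$ is not identically zero on $\cU$.
\end{enumerate}
Moreover, if $N=n$ and $\F\supseteq\F_q$, then every $\bT\in\cS(n;d;r;q)$ has size at most $(d-1)r+2$.
\end{lemma}
\begin{proof}
Each $\partial_i$ lowers the order, so a basis adapted to the filtration by order gives (a). Part (b) follows from $P_{i_1\ldots i_t}=\theta\partial_{i_t}\cdots\partial_{i_1}\bP$. Finally, $\cU(\bT)$ is spanned by $\bT$, the rows of its $d-1$ flattenings, and at most one scalar.
\end{proof}

Fix an integer $s\geq1$ and put $m=3Ns^2$. Let $\omega\in\F$ be a nonzero element of multiplicative order at least $(N+1)m$, and set $a_i=\omega^{im}$ for $i\in[N]$. The points $1,\omega,\ldots,\omega^{m-1},a_1,\ldots,a_N$ are distinct. Define
\[
\bg(z)=\Big(\frac1{z-a_i}\Big)_{i\in[N]},\qquad
B(z)=I+\sum_{i=1}^N\frac{\partial_i}{z-a_i}.
\]
For $\bP\in\cP$ and $0\leq k<m$, let
\begin{equation}\label{eq:state}
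\bP_k=B(\omega^{k-1})\cdots B(\omega)B(1)\bP,\qquad y_k(\bP)=\theta\bP_k,
\end{equation}
where $\bP_0=\bP$. The values $y_k$ will be our measurements.

We write elements of a closed subspace $\cU$ as columns and functionals on it as rows. Let $h(z)=\prod_i(z-a_i)$ and $H_t(z)=\prod_{j=0}^{t-1}h(\omega^jz)$. For a row $\phi(z)$ of polynomials of degree at most $\delta$, define
\[
\phi_t(z)=H_t(z)\,\phi(\omega^tz)\,B(\omega^{t-1}z)\cdots B(z).
\]
Since $hB$ is a polynomial matrix of degree at most $N$, the entries of $\phi_t$ are polynomials of degree at most $\delta+Nt$. From the definitions,
\begin{align}
\phi_{t+1}(z)&=h(z)\,\phi_t(\omega z)B(z),\label{eq:rec}\\
\phi_t(\omega^k)\bP_k&=H_t(\omega^k)\,\phi(\omega^{k+t})\bP_{k+t},\label{eq:shift}
\end{align}
where (\ref{eq:shift}) holds for $\bP\in\cU$ and $k+t<m$. The notation $\theta_t$ refers to the case $\phi=\theta$.

The next lemma is the key step. Its proof shows that a pole of the span of the $\phi_t$ would have to repeat more often than the degrees allow.

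\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\cU$ be closed of dimension $u$, and let $\phi$ be a nonzero polynomial row on $\cU$ of degree at most $\delta$. Suppose that
\[
\Delta\triangleq u\delta+N\tbinom u2<m.
\]
Let $e\geq1$ be the largest integer such that $\phi_0,\ldots,\phi_{e-1}$ are linearly independent over $\F(z)$. Then their span $\Lambda$ has a basis of constant rows, and the common kernel $\cK\subseteq\cU$ of these rows is closed.
\end{lemma}
\begin{proof}
The map $\Phi:x(z)\mapsto x(\omega z)B(z)$ is semilinear over $\F(z)$. By (\ref{eq:rec}) and $\phi_e\in\Lambda$, it maps $\Lambda$ into itself.

Use the basis of Lemma~\ref{lem:closed}(a). Let $p=\phi_0\wedge\cdots\wedge\phi_{e-1}$ be the row of $e\times e$ minors, in lexicographic order. It is nonzero, and its entries are polynomials of degree at most $\sum_{t<e}(\delta+Nt)\leq\Delta$. Let $\hat B$ be the $e$th exterior power of $B$. It is upper triangular with ones on the diagonal. Multiplying a row by such a matrix preserves the position and value of its first nonzero entry.

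Since $\Phi\Lambda\subseteq\Lambda$, we have $p(\omega z)\hat B(z)=c(z)p(z)$ for some $c\in\F(z)$. If $p_0$ is the first nonzero entry of $p$, then $c(z)=p_0(\omega z)/p_0(z)$. Hence $v=p/p_0$ satisfies
\begin{equation}\label{eq:fixed}
v(\omega z)\hat B(z)=v(z).
\end{equation}

We first show that $v$ has no pole at a nonzero point $\zeta$ of the algebraic closure of $\F$. Call an integer $j$ exceptional if $\omega^j\zeta\in\{a_1,\ldots,a_N\}$. Distinct exceptional integers differ by at least $m$. Indeed, a difference $0<b<m$ would give $\omega^{(i'-i)m-b}=1$ for some $i,i'\in[N]$, with a nonzero exponent of absolute value less than $Nm$.

Both $\hat B$ and its inverse are regular away from the $a_i$. So if $j$ is not exceptional, (\ref{eq:fixed}) shows that $v$ has a pole at $\omega^j\zeta$ exactly when it has one at $\omega^{j+1}\zeta$. Cutting $\mathbb{Z}$ after each exceptional integer leaves intervals with at least $m$ elements each. A pole at $\zeta$ would thus force $m$ distinct poles. This is impossible, because every pole is a root of $p_0$ and $\deg p_0\leq\Delta<m$.

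It follows that $v=\sum_{j=\alpha}^{\beta}v_jz^j$, where $v_\alpha,v_\beta\neq0$ and $-\Delta\leq\alpha\leq\beta\leq\Delta$. The matrix $\hat B$ is regular at zero and equals $I$ at infinity. Comparing the leading terms of (\ref{eq:fixed}) at these two points gives
\[
\omega^{\alpha}v_\alpha\hat B(0)=v_\alpha,\qquad \omega^{\beta}v_\beta=v_\beta.
\]
The first nonzero entries show that $\omega^\alpha=\omega^\beta=1$. As $\Delta<m$, we get $\alpha=\beta=0$, and $v$ is constant.

The space $\Lambda=\{x:x\wedge v=0\}$ is therefore defined by equations over $\F$, so it has a constant basis. Let $x$ belong to this basis and let $\bQ\in\cK$. Since $\Phi x\in\Lambda$,
\[
0=(\Phi x)\bQ=\sum_{i=1}^N\frac{x\,\partial_i\bQ}{z-a_i}.
\]
The $a_i$ are distinct, so $x\,\partial_i\bQ=0$ for all $i$. Thus $\cK$ is closed.
\end{proof}

\begin{lemma}[Independence]\label{lem:indep}
Let $\cU$ be closed of dimension $u\geq1$, where $N\binom u2<m$. Then the restrictions of $\theta_0,\ldots,\theta_{u-1}$ to $\cU$ are linearly independent over $\F(z)$.
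\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rigid} to $\phi=\theta$, which is nonzero on $\cU$ by Lemma~\ref{lem:closed}(b). Since $\theta$ vanishes on the closed subspace $\cK$, Lemma~\ref{lem:closed}(b) also gives $\cK=0$. Hence $e=u$.
\end{proof}

\begin{lemma}[Zero Estimate]\label{lem:zero}
Let $\bP\neq0$ have size $u$, and let $\phi$ be a nonzero polynomial row on $\cU(\bP)$ of degree at most $\delta$. Put $\Delta=u\delta+N\binom u2$ and suppose that $\Delta+u\leq m$. Then $\phi(\omega^k)\bP_k\neq0$ for some $0\leq k<\Delta+u$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_e$ be the constant basis from Lemma~\ref{lem:rigid}. Its common kernel $\cK$ is a proper closed subspace of $\cU(\bP)$, so $\bP\notin\cK$. For $k<m$, the matrix $B(\omega^k)$ is invertible and maps $\cK$ onto itself. Hence $\bP_k\notin\cK$, and the column $(x_j\bP_k)_{j\in[e]}$ is nonzero.

Write $\phi_t=\sum_jC_{tj}(z)x_j$ for $0\leq t<e$. The $C_{tj}$ are polynomials of degree at most $\delta+Nt$. So $\det C$ is a nonzero polynomial of degree at most $\Delta$.

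Suppose that the conclusion fails. By (\ref{eq:shift}), $\phi_t(\omega^k)\bP_k=0$ for all $0\leq k\leq\Delta$ and $t<e$. Then $C(\omega^k)$ annihilates a nonzero column for each of these $k$. This gives $\Delta+1$ distinct roots of $\det C$, a contradiction.
\end{proof}

\section{Noise-free Scenario}\label{sec:free}

\subsection{Converse}

Let $\ell=\lceil\log_nr\rceil$ and $D=(d-2\ell)(n-1)r^2$. The following is the usual parameter count for tensor trains.

\begin{theorem}[Converse I]\label{thm:con1}
If $d>2\ell$, then $|\cS(n;d;r;q)|\geq q^D$. Hence at least $D$ measurements are needed to recover all tensors in $\cS(n;d;r;q)$.
\end{theorem}
\begin{proof}
Fix distinct words $w_1,\ldots,w_r\in[n]^\ell$ and let $t=d-2\ell$. For $j\in[t]$, choose $r\times r$ matrices $A_{j,1}=I$ and arbitrary $A_{j,2},\ldots,A_{j,n}$. Set
\[
T_{w_a\,i_1\ldots i_t\,w_b}=(A_{1,i_1}\cdots A_{t,i_t})_{ab},
\]
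and let all other entries be zero. A flattening that cuts the prefix has at most $r$ nonzero rows, and one that cuts the suffix has at most $r$ nonzero columns. All other flattenings factor through $\F_q^r$. Setting all but one of $i_1,\ldots,i_t$ equal to $1$ reads off each matrix. So the $q^D$ choices give distinct tensors.
\end{proof}

If $d\geq3$ and $r\leq n^{\lfloor d/3\rfloor}$, then $D\geq dnr^2/6$.

\subsection{Achievability}

We first decode an arbitrary element of $\cP$ of small size.

\begin{lemma}[Decoder]\label{lem:dec}
Let $\bP\in\cP$ have size at most $s$. Given $y_k=y_k(\bP)$ for $0\leq k<m=3Ns^2$, a deterministic algorithm finds a closed subspace $\cW\ni\bP$ of dimension less than $2s$. It outputs the matrices of $\theta$ and the $\partial_i$ in a basis of $\cW$, and the coordinates of $\bP$ in that basis. It uses a number of field operations polynomial in $N$ and $s$.
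\end{lemma}
\begin{proof}
Put $J=2s-1$ and $\delta=NJ$.

\emph{Step 1: interpolation.} Find polynomials $b_0,\ldots,b_J$, not all zero, with $\deg b_t\leq\delta-Nt$, such that
\begin{equation}\label{eq:interp}
\sum_{t=0}^Jb_t(\omega^k)H_t(\omega^k)\,y_{k+t}=0,\quad 0\leq k\leq m-2s.
\end{equation}
This is a homogeneous linear system. To any tuple $(b_t)$ obeying the degree bounds, associate the functional $\phi(z)=\sum_tb_t(z)\theta_t(z)$. It is defined on all of $\cP$ and has degree at most $\delta$. By (\ref{eq:shift}), the left side of (\ref{eq:interp}) equals $\phi(\omega^k)\bP_k$.

The number of unknown coefficients is
\[
\sum_{t=0}^J\big(N(J-t)+1\big)=s\delta+2s.
\]
Requiring $\phi$ to vanish identically on $\cU(\bP)$ imposes at most $s(\delta+1)$ linear conditions, and it implies (\ref{eq:interp}). So a nonzero solution exists.

Conversely, we claim that for \emph{every} solution, $\phi$ vanishes identically on $\cU(\bP)$. If it does not, then $\bP\neq0$ has size $u\leq s$, and the parameters of Lemma~\ref{lem:zero} satisfy
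\[
\Delta+u\leq\tfrac12Ns(5s-3)+s\leq m-2s.
\]
The last inequality holds because $\frac12Ns(s+3)\geq3s$. Lemma~\ref{lem:zero} then contradicts (\ref{eq:interp}).

\emph{Step 2: a small space of candidates.} Fix a nonzero solution and its functional $\phi$. Starting from $\cW_0=0$, define
\begin{align*}
\cC_j&=\{\bQ\in\cP:\ \partial_i\bQ\in\cW_j\text{ for all }i\},\\
\cW_{j+1}&=\{\bQ\in\cC_j:\ \phi(z)\bQ=0\text{ in }\F[z]\}.
\end{align*}
By induction, $\cW_j\subseteq\cW_{j+1}\subseteq\cC_j$, and all these spaces are closed and finite-dimensional. Also by induction, $\cW_j$ contains every element of $\cU(\bP)$ of order less than $j$, because $\phi$ vanishes on $\cU(\bP)$.

We claim that $\dim\cW_j<2s$. Otherwise, by Lemma~\ref{lem:closed}(a), $\cW_j$ contains a closed subspace of dimension $2s$. Since $N\binom{2s}2<m$, Lemma~\ref{lem:indep} says that $\theta_0,\ldots,\theta_J$ are independent on it. But their nontrivial combination $\phi$ vanishes there, a contradiction. The chain therefore stabilizes within $2s$ steps at a space $\cW$ that contains $\bP$.

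Each step is linear algebra in dimension at most $1+NJ$. To see this, note that
\[
\bQ\mapsto(\theta\bQ,\partial_1\bQ,\ldots,\partial_N\bQ)
\]
identifies $\cC_j$ with $\F\oplus\cW_j^N$. Suppose that the matrices of $\theta$ and the $\partial_i$ on $\cW_j$ are known. They describe the inclusion of $\cW_j$ in $\cC_j$, and hence give the corresponding matrices on $\cC_j$. Multiplying polynomial matrices of degree at most $\delta$ yields $\phi$ on $\cC_j$. The space $\cW_{j+1}$ is the common kernel of its coefficients.

\emph{Step 3: solving for $\bP$.} Any nonzero $\bQ\in\cW$ has size at most $J$, and $N\binom J2+J\leq m$. By Lemma~\ref{lem:zero} with $\phi=\theta$, some $y_k(\bQ)$ with $k<m$ is nonzero. So the linear system $y_k(\bQ)=y_k$, $0\leq k<m$, has $\bP$ as its only solution in $\cW$. Its matrix is computed from (\ref{eq:state}).
\end{proof}

\begin{remark}
For $\F=\F_q$ and $s\geq2$, the number of measurements in Lemma~\ref{lem:dec} is optimal up to an absolute constant. Let $A_1$ be the $s\times s$ upper shift matrix, and let $A_2,\ldots,A_N$ be arbitrary strictly upper triangular matrices. Then $P_{i_1\ldots i_t}=(A_{i_t}\cdots A_{i_1})_{1s}$ has size at most $s$. It determines the $A_i$, since $(A_i)_{ab}=(A_1^{a-1}A_iA_1^{s-b})_{1s}$. Thus at least $(N-1)\binom s2$ measurements are necessary.
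\end{remark}

To work over an arbitrary $\F_q$, put $L=(N+1)m$. Let $\kappa=\kappa(N,s)$ be the least positive integer with $q^\kappa>L$, and take $\F=\F_{q^\kappa}$. If $\kappa>1$, then $|\F|\leq L^2$, so $\F$ can be constructed by exhaustive search. The field has an element of order at least $L$, and fewer than $L^2$ elements have smaller order. Hence $\omega$ is found by testing at most $L^2$ nonzero elements. Both steps are deterministic and take polynomial time.

\begin{theorem}[Achievability I]\label{thm:ach1}
Let $s=(d-1)r+2$ and $\kappa=\kappa(n,s)$. There are $3\kappa ns^2$ explicit sensing tensors over $\F_q$ from whose measurements a deterministic decoder recovers every $\bT\in\cS(n;d;r;q)$, and in particular every tensor of rank at most $r$. The decoder runs in time polynomial in $n$, $d$, $r$ and $\log q$.
\end{theorem}
\begin{proof}
Take $N=n$. For $0\leq k<m$, define
\begin{equation}\label{eq:sensing}
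\bM^{(k)}=\sum_{0\leq k_1<\cdots<k_d<k}\bg(\omega^{k_1})\otimes\cdots\otimes\bg(\omega^{k_d}).
\end{equation}
Expanding the product in (\ref{eq:state}) shows that $\langle\bM^{(k)},\bT\rangle=y_k(\bT)$.

These tensors are explicit. Let $X_i$ be the matrix with rows and columns indexed by $0,\ldots,m-1$ whose $(k,k')$ entry is $1/(\omega^k-a_i)$ if $k<k'$, and zero otherwise. With $\mathbf{1}$ the all-ones vector,
\[
M^{(k)}_{i_1\ldots i_d}=(\mathbf{1}^{\top}X_{i_1}\cdots X_{i_d})_k.
\]
Expanding the entries of $\bM^{(k)}$ in a basis of $\F$ over $\F_q$ gives $\kappa$ sensing tensors over $\F_q$. Their measurements are the coordinates of $y_k(\bT)$.

By Lemma~\ref{lem:closed}, $\bT$ has size at most $s$, so Lemma~\ref{lem:dec} applies. Its output gives $T_{i_1\ldots i_d}=\theta\partial_{i_d}\cdots\partial_{i_1}\bT$, which has the form (\ref{eq:mps}).
\end{proof}

When $d\geq3$ and $r\leq n^{\lfloor d/3\rfloor}$, Theorems~\ref{thm:con1} and~\ref{thm:ach1} agree up to a factor $O(\kappa d)$.

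\begin{remark}
The common kernel of these sensing tensors is an explicit linear tensor code with redundancy at most $3\kappa n((d-1)r+2)^2$. Its minimum tensor-rank distance is at least $2r+1$, because a tensor of rank at most $2r$ is a difference of two tensors of rank at most $r$. Theorem~\ref{thm:ach1} is a polynomial-time syndrome decoder for all errors of rank at most $r$.
\end{remark}

The same decoder also works with sensing tensors that are outer products.

\begin{theorem}[Achievability II]\label{thm:ach2}
Let $\kappa=\kappa(dn,2^dr)$. There are $3\,(4\kappa)^d\,dnr^2$ sensing tensors over $\F_q$, each of rank at most one, from whose measurements every tensor of rank at most $r$ can be recovered. Construction and decoding are deterministic and take time polynomial in $n$, $r$, $(2\kappa)^d$ and $\log q$.
\end{theorem}
\begin{proof}
Take $N=dn$ and $s=2^dr$, and identify $[N]$ with $[d]\times[n]$. Split $\bv_k=\sum_{t=0}^{k-1}\bg(\omega^t)\in\F^N$ into $d$ blocks $\bv_{k,j}\in\F^n$. We measure with
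\[
\bv_{k,1}\otimes\cdots\otimes\bv_{k,d},\qquad 0\leq k<m.
\]
Expanding each factor in a basis of $\F$ over $\F_q$ writes each of these as an $\F$-linear combination of $\kappa^d$ outer products over $\F_q$. This gives the stated count.

Let $\bT=\sum_{l=1}^r\bigotimes_j\mathbf{u}_{l,j}$ and $f(\bx)=\sum_l\prod_j\langle\mathbf{u}_{l,j},\bx_j\rangle$. The measurements provide the values $f(\bv_k)$. Let $\cV$ be the $\F$-span of the polynomials $\prod_{j\in\mathcal{A}}\langle\mathbf{u}_{l,j},\bx_j\rangle$, where $l\in[r]$ and $\mathcal{A}\subseteq[d]$. It contains $f$, has dimension at most $s$, and is preserved by all partial derivatives.

Elements of $\cV$ have degree at most one in each variable. Hence, in every characteristic,
\[
\psi(\bx+\bg(z))=\sum_{\mathcal{I}\subseteq[N]}\frac{(D_{\mathcal{I}}\psi)(\bx)}{\prod_{\nu\in\mathcal{I}}(z-a_\nu)}\qquad(\psi\in\cV),
\]
where $D_{\mathcal{I}}$ differentiates once in each variable indexed by $\mathcal{I}$. By partial fractions, translation by $\bg(z)$ acts on $\cV$ as
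\begin{equation}\label{eq:trans}
I+\sum_{\nu\in[N]}\frac{R_\nu}{z-a_\nu}.
\end{equation}
Here $R_\nu$ is $D_{\{\nu\}}$ plus a linear combination of operators $D_{\mathcal{I}}$ with $|\mathcal{I}|\geq2$.

Define a linear map $\pi:\cV\to\cP$ by
\[
\pi(\psi)_{\nu_1\ldots\nu_t}=(R_{\nu_t}\cdots R_{\nu_1}\psi)(0).
\]
These entries vanish for $t>d$. We have $\partial_\nu\pi=\pi R_\nu$ and $\theta\pi(\psi)=\psi(0)$. So $\pi(\cV)$ is closed, and $\bP=\pi(f)$ has size at most $s$. By (\ref{eq:trans}), $\bP_k=\pi(f(\bx+\bv_k))$, and therefore $y_k(\bP)=f(\bv_k)$.

Lemma~\ref{lem:dec} now recovers $\bP$. Since $f$ has degree $d$, only the first-order part of each $R_\nu$ contributes to a word of length $d$. Thus $T_{i_1\ldots i_d}=P_{(1,i_1)\ldots(d,i_d)}$, which gives (\ref{eq:mps}).
\end{proof}

For fixed $d$ and $q$ larger than a polynomial in $nr$, Theorem~\ref{thm:ach2} uses $O(nr^2)$ rank-one measurements. Because of the factor $4^d$, it does not give the polynomial-size rank-one families for unbounded order that are sought in~\cite{FS12}.

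\section{Noisy Scenario}\label{sec:noisy}

In this section $q$ and $\epsilon<1-1/q$ are fixed. We write $P_e$ for the largest probability of incorrect recovery over all $\bT\in\cS(n;d;r;q)$. Both results follow from those of Section~\ref{sec:free} by standard coding arguments.

\subsection{Converse}

\begin{theorem}[Converse II]
If $d>2\ell$, then any scheme with $m'$ noisy measurements satisfies
\[
m'\geq\lambda(\epsilon,q)\big[(1-P_e)D-1\big].
\]
\end{theorem}
\begin{proof}
We argue as in~\cite{EM11}. Draw $\bT$ uniformly from the $q^D$ tensors in the proof of Theorem~\ref{thm:con1}, and take logarithms to base $q$. By Fano's inequality, the mutual information between $\bT$ and the noisy measurements is at least $(1-P_e)D-1$. Since the channel is memoryless, it is at most $m'/\lambda(\epsilon,q)$.
\end{proof}

\subsection{Achievability}

We use Forney's concatenation theorem~\cite{F66}, with a Reed--Solomon outer code and a linear inner code. For each fixed $\eta>0$ and all large $K$, it gives an $\F_q$-linear code of dimension $K$ and length at most $(1+\eta)\lambda(\epsilon,q)K$. The code can be constructed and decoded in polynomial time. Its maximal error probability on the $q$-ary symmetric channel tends to zero as $K\to\infty$.

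\begin{theorem}[Achievability III]
Fix $\eta>0$, and let $K=3\kappa n((d-1)r+2)^2$, with $\kappa$ as in Theorem~\ref{thm:ach1}. For all large $K$, there are at most $(1+\eta)\lambda(\epsilon,q)K$ explicit sensing tensors and a decoder, running in time polynomial in $n$, $d$ and $r$, such that $P_e\to0$ as $K\to\infty$.
\end{theorem}
\begin{proof}
Let $\bM_1,\ldots,\bM_K$ be the sensing tensors of Theorem~\ref{thm:ach1}, and let $G$ be a generator matrix of the code above. Take $\sum_kG_{kj}\bM_k$ as the $j$th sensing tensor. The noise-free measurements then form the codeword that encodes $(\langle\bM_k,\bT\rangle)_{k\in[K]}$. Decode this message and apply Theorem~\ref{thm:ach1}. Recovery fails only if channel decoding fails, and this has vanishing probability uniformly in $\bT$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{G85} E. M. Gabidulin, ``Theory of codes with maximum rank distance,'' {\em Probl. Inf. Transm.}, vol. 21, pp. 1--12, 1985.
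\bibitem{R91} R. M. Roth, ``Maximum-rank array codes and their application to crisscross error correction,'' {\em IEEE Trans. Inf. Theory}, vol. 37, pp. 328--336, 1991.
\bibitem{EM11} A. Emad and O. Milenkovic, ``Information theoretic bounds for tensor rank minimization over finite fields,'' arXiv:1103.4435, 2011.
\bibitem{R96} R. M. Roth, ``Tensor codes for the rank metric,'' {\em IEEE Trans. Inf. Theory}, vol. 42, pp. 2146--2157, 1996.
\bibitem{BCF26} E. Byrne, A. Couvreur, and L. Fran\c{c}ois, ``Decoding algorithms for tensor codes,'' arXiv:2604.16105, 2026.
\bibitem{FS12} M. A. Forbes and A. Shpilka, ``On identity testing of tensors, low-rank recovery and compressed sensing,'' in {\em Proc. STOC}, 2012; arXiv:1111.0663.
\bibitem{GKS17} R. Gurjar, A. Korwar, and N. Saxena, ``Identity testing for constant-width, and any-order, read-once oblivious arithmetic branching programs,'' {\em Theory Comput.}, vol. 13, 2017.
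\bibitem{DET20} J. Diehl, K. Ebrahimi-Fard, and N. Tapia, ``Time-warping invariants of multidimensional time series,'' {\em Acta Appl. Math.}, vol. 170, pp. 265--290, 2020.
\bibitem{BB85} D. Bertrand and F. Beukers, ``\'Equations diff\'erentielles lin\'eaires et majorations de multiplicit\'es,'' {\em Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 18, pp. 181--192, 1985.
\bibitem{O26} OpenAI, preprints on matrix hitting points for noncommutative formulas, 2026 (cited from memory; details not verified).
\bibitem{H26} ``Hitting sets for polynomials with small partial derivative spaces,'' preprint, 2026 (cited from memory; details not verified).
\bibitem{GW13} V. Guruswami and C. Wang, ``Linear-algebraic list decoding for variants of Reed--Solomon codes,'' {\em IEEE Trans. Inf. Theory}, vol. 59, pp. 3257--3268, 2013.
\bibitem{BCLSS07} A. Bostan, F. Chyzak, G. Lecerf, B. Salvy, and \'E. Schost, ``Differential equations for algebraic functions,'' in {\em Proc. ISSAC}, 2007.
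\bibitem{H90} J. H{\aa}stad, ``Tensor rank is NP-complete,'' {\em J. Algorithms}, vol. 11, pp. 644--654, 1990.
\bibitem{F66} G. D. Forney, {\em Concatenated Codes}. Cambridge, MA: MIT Press, 1966.
\end{thebibliography}
\end{document}
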